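\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Lip}{\mathrm{Lip}(L)}
\newcommand{\est}{\hat\theta_{\mathrm{DRE}}}
\newcommand{\toP}{\overset{P}{\to}}

\title{The High-Dimensional Error of Wasserstein Distributionally\\ Robust Estimators: A Short Proof by Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
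\maketitle

\begin{abstract}
Wasserstein distributionally robust regression guards against perturbations of the features. When the dimension and the sample size grow proportionally, Aolaritei, Shafiee and D\"orfler showed that its estimation error is determined by convex-concave problems in at most four scalar variables. We give a short proof of this result. A deterministic saddle point supplies a certificate, made of a point in the plane and two random variables. Inserted into Gordon's auxiliary problem, the certificate locates the estimator by the law of large numbers. Inserted into the scalar problems, it solves them by weak duality. The argument treats type-2 and type-1 discrepancies together. It needs no Wasserstein duality theorem, no Hessian computation, and no convergence theory for random minimax problems. It also removes several hypotheses.
\end{abstract}

\section{Introduction}
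\label{sec:intro}

Suppose that we observe $n$ samples $y_i=\theta_0^\top x_i+z_i$ of a noisy linear model and wish to estimate $\theta_0\in\R^d$ using a convex loss $L$. Empirical risk minimization averages the loss over the empirical distribution $\widehat{\mathbb P}_n$ of the pairs $(x_i,y_i)$. Its robust counterpart first lets an adversary move the features within a transport budget $\varepsilon$. This gives the \emph{distributionally robust estimation} (DRE) problem
\begin{equation}
\label{eq:dre}
\min_{\theta\in\Theta}J_\varepsilon(\theta),\qquad
J_\varepsilon(\theta):=\sup\big\{\E_{\mathbb Q}[L(Y-\theta^\top X)]:\ W_p(\mathbb Q,\widehat{\mathbb P}_n)\le\varepsilon\big\}.
\end{equation}
Here $p\in\{1,2\}$, and the type-$p$ Wasserstein discrepancy $W_p$ is the infimum of $\E\|X-X'\|^p$ over couplings of $(X,Y)\sim\mathbb Q$ and $(X',Y')\sim\widehat{\mathbb P}_n$ with $Y=Y'$. We write $\est$ for any minimizer.

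Aolaritei, Shafiee and D\"orfler \cite{ASD} determined the limit of $\|\est-\theta_0\|^2/d$ for Gaussian features when $d/n$ tends to a constant. Their main result is the formula for $p=2$ \cite[Theorem~4.5]{ASD}, and its companion is the formula for $p=1$ \cite[Theorem~4.3]{ASD}.\footnote{All references to statements, formulas and proofs in \cite{ASD} are to the arXiv version.} This paper proves both by one short argument. Three lines of earlier work are relevant.

\begin{itemize}
\item \textbf{Reformulations of the worst-case loss.} For $p=1$, problem \eqref{eq:dre} is a norm-regularized problem \cite{EK,SKE}. The same holds for $p=2$ and the squared loss, after taking a square root \cite{BKM}; see \cite{SVR} for that loss with $p\ge2$. For a general loss and $p=2$, the usual description is a dual problem with a multiplier for the transport budget \cite{SADK}. Bounds on this multiplier, and the form of the worst-case perturbation, are given in \cite{BMZ}.

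\item \textbf{Precise asymptotics by scalarization.} Gordon's inequality \cite{Gordon} and its convex form \cite{Stojnic,TOH} replace the design matrix by two Gaussian vectors. The method of \cite{TAH} reduces the resulting auxiliary problem to a random scalar minimax problem, and passes to the limit one variable at a time. The type-1 formula is deduced in \cite{ASD} from the main theorems of \cite{TAH}. The proof of the type-2 formula in \cite{ASD}, which is the only one we know of, starts from the dual problem and the multiplier bounds. It splits a modified auxiliary problem into two branches and scalarizes each. It then proves convexity and uniqueness through Hessians, and takes the nested limits with an extension of the convexity lemma of \cite{Pollard}.

\item \textbf{Limit problems over random variables.} The works \cite{MRSY,CMW,BK} study scalar limit equations by lifting them to convex problems on a Hilbert space. Of these, \cite{BK} is closest to our setting: it proves existence and uniqueness for M-estimators with separable losses and penalties. The analysis of the Lasso in \cite{MM} examines the auxiliary problem near a vector built from the solution of the limit problem. We use both ideas.
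\end{itemize}

Our proof solves a deterministic problem first and uses the randomness only to verify the answer. Describe $\theta/\sqrt d$ by a point $v=(a,b)$ in the plane, where $a$ is its component along $\theta_0$ and $b$ is the length of the remainder. For a fixed dual variable, the limiting objective has the form
\[
\text{const}+c_1\|v-v_0\|+c_2\|v\|-c_3b,
\]
where $v_0$ represents $\theta_0$. At a saddle point the three coefficients are positive, so convexity and uniqueness come from the triangle inequality. The saddle point then provides explicit test vectors that bound the auxiliary problem from both sides. We never have to solve that problem.

We work in the setting of \cite{ASD}.

\begin{assumption}[High-dimensional asymptotics]~
\label{ass:model}
\begin{enumerate}[label=(\roman*)]
\item The features $x_i$ are i.i.d.\ $\mathcal N(0,d^{-1}\mathrm I_d)$. The $z_i$ are i.i.d.\ copies of a variable $Z$ with $\E|Z|^p<\infty$. The features, the noise and $\theta_0$ are independent.
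\item As $n\to\infty$, we have $d/n\to\rho\in(0,\infty)$ and $\|\theta_0\|/\sqrt d\toP\sigma>0$.
\item The radius is $\varepsilon=\varepsilon_0n^{-p/2}$ for a constant $\varepsilon_0>0$.
\end{enumerate}
\end{assumption}

\paragraph{Contributions.}
\begin{itemize}
\item[1)] \textbf{A short proof for type-2 Wasserstein DRE.} Theorem~\ref{thm:two} is the main theorem of \cite{ASD}, with one misprint corrected (Remark~\ref{rem:misprint}). Apart from textbook facts, the proof uses the basic Gaussian comparison inequalities, one application of Sion's theorem, and the law of large numbers for five i.i.d.\ averages. It uses no result of \cite{ASD} and no existing theorem on the asymptotics of estimators.
\item[2)] \textbf{The same proof for type-1 Wasserstein DRE.} Only the final algebra changes (Theorem~\ref{thm:one}). The additional regularity in \cite[Assumption~4.2]{ASD} is not needed, provided that $L\not\equiv0$.
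\item[3)] \textbf{Fewer hypotheses.} For $p=2$ we drop an integrability condition, so that the squared loss is covered, and we obtain an exact limit when the two scalar problems have equal values. We also show that the error converges without any condition on the error-to-signal ratio.
\end{itemize}
The splitting of $L^*$, the threshold $B$ and the function $c$ in Section~\ref{sec:dre} are taken from the proof in \cite{ASD}, where $c$ arises by eliminating the multiplier.

\paragraph{Paper organization.} Section~\ref{sec:cgmt} states the two minimax theorems that we use. Section~\ref{sec:dre} writes the worst-case loss as a concave maximization. Section~\ref{sec:error} introduces certificates and derives the error formulas, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\paragraph{Notation.} The Euclidean norm is $\|\cdot\|$. For a random variable we write $\|U\|_q=(\E|U|^q)^{1/q}$. A vector $u\in\R^n$ is also viewed as a random variable on $\{1,\dots,n\}$ with the uniform distribution. In that case we write $\E_n$ for the expectation, and $\|u\|_2=\|u\|/\sqrt n$. For a convex function $f$, the conjugate is $f^*$ and the Moreau envelope is $e_f(x,\mu)=\min_s\{f(s)+(x-s)^2/(2\mu)\}$. The variable $G\sim\mathcal N(0,1)$ is independent of $Z$. We abbreviate ``with probability approaching $1$'' to w.p.a.\ $1$.

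\section{Convex Gaussian Minimax Theorem}
\label{sec:cgmt}

We need only the basic form of the Convex Gaussian Minimax Theorem (CGMT), which compares a primary optimization (PO) with an auxiliary optimization (AO).

\begin{fact}[CGMT; \cite{Gordon,TOH}, as stated in {\cite[Theorem~6.1]{TAH}}]
\label{fact:cgmt}
Let $\mathcal S_w\subset\R^d$ and $\mathcal S_u\subset\R^n$ be compact, and let $\psi$ be continuous on their product. Let $A\in\R^{n\times d}$, $g\in\R^n$ and $h\in\R^d$ have independent standard normal entries. Set
\[
\Phi=\min_{w\in\mathcal S_w}\max_{u\in\mathcal S_u}\ u^\top Aw+\psi(w,u),\qquad
\phi=\min_{w\in\mathcal S_w}\max_{u\in\mathcal S_u}\ \|w\|g^\top u-\|u\|h^\top w+\psi(w,u).
\]
Then $\Pr(\Phi<\nu)\le2\Pr(\phi\le\nu)$ for every $\nu\in\R$. If both sets are convex and $\psi$ is convex-concave, then also $\Pr(\Phi>\nu)\le2\Pr(\phi\ge\nu)$.
\end{fact}

The second theorem will be applied to a deterministic problem.

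\begin{fact}[Saddle points; \cite{Sion}]
\label{fact:sion}
Let $\mathcal D$ and $\mathcal U$ be nonempty compact convex subsets of topological vector spaces. Let $\cE:\mathcal D\times\mathcal U\to\R$ be convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second. Then there is $(v_\star,U)\in\mathcal D\times\mathcal U$ with $\cE(v_\star,U')\le\cE(v_\star,U)\le\cE(v,U)$ for all $v\in\mathcal D$ and $U'\in\mathcal U$.
\end{fact}

\section{Wasserstein Distributionally Robust Estimation}
\label{sec:dre}

This section puts \eqref{eq:dre} in the form of a (PO) problem. Let $\Theta_R=\{\theta:\|\theta\|\le R\sqrt d\}$, and let $\xi(\theta)=(y_i-\theta^\top x_i)_{i\le n}$ be the vector of residuals.

\begin{assumption}[Loss and parameter set]
\label{ass:loss}
The loss $L:\R\to\R$ is convex, with $L\ge L(0)=0$ and $L\not\equiv0$.
\begin{enumerate}[label=(\roman*)]
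\item If $p=1$, then $\Theta=\R^d$ and $L$ grows at most linearly, so it has a finite Lipschitz constant $\Lip$.
\item If $p=2$, then $\Theta=\Theta_R$ for some $R>0$, and $L$ has an $M$-Lipschitz derivative. Moreover, w.p.a.\ $1$,
\begin{equation}
\label{eq:radius}
\varepsilon_0\le\rho^{-1}M^{-2}R^{-2}\min_{\theta\in\Theta}\E_n\big[L'(\xi(\theta))^2\big].
\end{equation}
\end{enumerate}
\end{assumption}

Condition \eqref{eq:radius} is the bound on the radius imposed in \cite{ASD}. Assumptions~\ref{ass:model} and~\ref{ass:loss} are in force from now on. Put $\kappa=\varepsilon_0^{1/p}\sqrt\rho$ and $\bar\varepsilon=(\kappa/\sqrt d)^p$, so that $\bar\varepsilon/\varepsilon\to1$. The following notation covers both values of $p$.

\paragraph{Type-1 Wasserstein DRE.} Set $f=L$, $1/M=0$, $I=[0,\Lip]$ and $c(\beta)\equiv\kappa\Lip$. Fix any $R>(\sigma+\E|Z|)/\kappa$.

\paragraph{Type-2 Wasserstein DRE.} The conjugate $L^*$ is $1/M$-strongly convex \cite[Proposition~12.60]{RW}. Hence $L^*(u)=f^*(u)+u^2/(2M)$ for a unique closed convex function $f$, possibly taking the value $+\infty$. Equivalently, $L=e_f(\cdot,1/M)$. Set $I=[0,\infty)$, $B=\kappa MR$ and
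\[
c(\beta)=\begin{cases}\kappa(B^2+\beta^2)/(2B)&\text{if }0\le\beta\le B,\\ \kappa\beta&\text{if }\beta\ge B.\end{cases}
\]
Note that $\kappa\beta\le c(\beta)\le c(0)+\kappa\beta$.

\medskip
In both cases $c$ is positive and nondecreasing. Both $f$ and $f^*$ are nonnegative and vanish at $0$; for $p=2$ this follows from $0\le L(s)\le Ms^2/2$. Call a random variable $U$ \emph{admissible} if $\E L^*(U)<\infty$. Then $\|U\|_2\in I$, since $|U|\le\Lip$ for $p=1$ and $U^2\le2ML^*(U)$ for $p=2$. For admissible $U$, a variable $\xi$ with $\|\xi\|_p<\infty$, and real $r,t$, define
\begin{align*}
\Psi(U;\xi,r,t)&:=\E[U\xi-L^*(U)]+r\,c(\|U\|_2)-t\|U\|_2\\
&\phantom{:}=\E[U\xi-f^*(U)]-k_{r,t}(\|U\|_2),\qquad k_{r,t}(\beta):=\frac{\beta^2}{2M}-rc(\beta)+t\beta .
\end{align*}
Finally, let
\[
H(s,r):=\sup_{\beta\in I}\Big\{s\beta+rc(\beta)-\frac{\beta^2}{2M}\Big\}.
\]
This function is finite and convex on $\R^2$, and therefore continuous.

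\begin{lemma}[Properties of $\Psi$]
\label{lem:psi}
Let $0\le r\le R$.
\begin{enumerate}[label=(\roman*)]
\item If $t\ge0$, then $k_{r,t}$ is differentiable, convex and nondecreasing on $[0,\infty)$. Consequently $\Psi$ is concave in $U$, and it does not decrease when $U$ is replaced by a conditional expectation $\bar U$ with $\E[\bar U\xi]=\E[U\xi]$.
\item If $\Psi(U;\xi,r,t)\ge\Psi(0;\xi,r,t)$, then $\E L^*(U)\le K$, where $K$ depends only on the fixed parameters and on an upper bound for $\|\xi\|_p+|t|$.
\item If $\|\xi-S\|_2<\infty$, then $\Psi(U;\xi,r,t)\le\E f(S)+H(\|\xi-S\|_2-t,\,r)$.
\end{enumerate}
\end{lemma}

The next lemma takes the place of Wasserstein duality and of the bounds on its multiplier.

\begin{lemma}[DRE as a (PO) problem]
\label{lem:po}
Let $P(\theta):=\sup_{u}\Psi(u;\xi(\theta),\|\theta\|/\sqrt d,0)$, the supremum being over admissible $u\in\R^n$. The following hold w.p.a.\ $1$.
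\begin{enumerate}[label=(\roman*)]
\item $J_{\bar\varepsilon}=P$ on $\Theta_R$.
\item $\est\in\Theta_R$, and $J_{\bar\varepsilon}(\est)\le(1+o(1))\inf_{\Theta_R}J_{\bar\varepsilon}$ with a deterministic $o(1)$.
\end{enumerate}
\end{lemma}

\section{High-Dimensional Error Analysis}
\label{sec:error}

We first describe the limit of the estimator by a certificate, and then read off the scalar formulas.

\subsection{Certificates}

Let $\mathbb H=\{v=(a,b)\in\R^2:b\ge0\}$, $v_0=(\sigma,0)$ and $\alpha(v)=\|v-v_0\|$. For $v\in\mathbb H$ and an admissible function $U$ of $(G,Z)$, put $\cE(v,U):=\Psi(U;\alpha(v)G+Z,\|v\|,\sqrt\rho\,b)$. Explicitly,
\begin{equation}
\label{eq:E}
\cE(v,U)=\E[UZ-L^*(U)]+\E[UG]\,\|v-v_0\|+c(\|U\|_2)\,\|v\|-\sqrt\rho\,\|U\|_2\,b.
\end{equation}

\begin{definition}[Certificate]
\label{def:cert}
Let $v_\star=(a_\star,b_\star)\in\mathcal D\subseteq\mathbb H$, and let $U,S$ be functions of $(G,Z)$ with $U$ admissible. Write
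\[
\alpha_\star=\alpha(v_\star),\quad\beta_\star=\|U\|_2,\quad\gamma=\E[UG],\quad\tau_\star=\|\alpha_\star G+Z-S\|_2,\quad V=\cE(v_\star,U).
\]
The triple $(v_\star,U,S)$ is a \emph{certificate on} $\mathcal D$ if
\begin{enumerate}[label=(C\arabic*)]
\item $\gamma>0$, and $\cE(v,U)>V$ for all $v\in\mathcal D\setminus\{v_\star\}$;
\item $\tau_\star<\infty$, and $\E f(S)+H(\tau_\star-\sqrt\rho\,b_\star,\|v_\star\|)=V$.
\end{enumerate}
\end{definition}

Condition (C1) will give the lower bounds and (C2) the upper bounds. We use the two half-discs
\[
\mathcal D_R=\{v\in\mathbb H:\|v\|\le R\},\qquad\mathcal D'=\{v\in\mathbb H:\alpha(v)\le\sigma\}.
\]

\begin{lemma}[Existence of certificates]
\label{lem:cert}
Let $\mathcal D=\mathcal D_R$, or let $\mathcal D=\mathcal D'$ and $R\ge2\sigma$. Then there is a certificate on $\mathcal D$, with $\tau_\star=\sqrt\rho\,b_\star$ if $p=1$. If $v_\star$ is not on the semicircle bounding $\mathcal D$, it is a certificate on all of $\mathbb H$.
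\end{lemma}

Let $e=\theta_0/\|\theta_0\|$, or any unit vector if $\theta_0=0$. Write $\theta_\perp$ for the projection of $\theta$ orthogonal to $e$, and define $v(\theta)=(e^\top\theta,\|\theta_\perp\|)/\sqrt d\in\mathbb H$.

\begin{proposition}[A certificate locates the estimator]
\label{prop:limit}
If $(v_\star,U,S)$ is a certificate on $\mathcal D_R$, then $v(\est)\toP v_\star$. In particular, $\|\est-\theta_0\|^2/d\toP\alpha_\star^2$.
\end{proposition}

These two statements already show that the error converges. The scalar formulas involve the expected Moreau envelope $\mathcal F(\alpha,\mu):=\E[e_f(\alpha G+Z,\mu)]$, with $\mathcal F(\alpha,\infty):=0$. It always appears in the combination
\[
\mathcal M(\alpha,\tau_1,\beta):=\frac{\beta\tau_1}{2}+\mathcal F(\alpha,\tau_1/\beta),\qquad\tau_1>0,\ \beta\ge0.
\]

\begin{lemma}[Bounds on the expected Moreau envelope]
\label{lem:moreau}
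The function $\mathcal M$ is convex in $(\alpha,\tau_1)$ and concave in $\beta$. Moreover,
\begin{align}
\mathcal M(\alpha,\tau_1,\beta)&\ge\E[U(\alpha G+Z)-f^*(U)]&&\text{if $U$ is admissible and }\|U\|_2=\beta,\label{eq:Mlow}\\
\mathcal M(\alpha,\tau_1,\beta)&\le\E f(S)+\beta\tau_1&&\text{if }\|\alpha G+Z-S\|_2\le\tau_1.\label{eq:Mup}
\end{align}
\end{lemma}

\subsection{Type-1 Wasserstein DRE}

Recall that $f=L$ in this case. Let $\lambda=\varepsilon_0\Lip$ and
\[
\mathcal G(s,\mu):=-\frac{\sigma}{\sqrt\rho}+\begin{cases}\sqrt{(s^2+\sigma^2)/\rho}-\mu/(2\rho)&\text{if }\sqrt{\rho(s^2+\sigma^2)}>\mu,\\ (s^2+\sigma^2)/(2\mu)&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Performance of $\est$ for $p=1$; {\cite[Theorem~4.3]{ASD}}]
\label{thm:one}
Let Assumptions~\ref{ass:model} and~\ref{ass:loss} hold with $p=1$. Then $\|\est-\theta_0\|^2/d\toP\alpha_\star^2$, where $\alpha_\star$ is the unique solution of the convex-concave problem
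\begin{equation}
\label{eq:one}
\inf_{\alpha\ge0,\,\tau_1>0}\ \sup_{\beta\ge0,\,\tau_2>0}\ \frac{\beta\tau_1}{2}-\frac{\alpha\tau_2}{2}-\frac{\alpha\beta^2}{2\tau_2}+\frac1\rho\,\mathcal F\Big(\alpha,\frac{\tau_1}{\beta}\Big)+\lambda\,\mathcal G\Big(\frac{\alpha\beta}{\tau_2},\frac{\alpha\lambda}{\tau_2}\Big).
\end{equation}
More precisely, $\alpha\to\alpha_\star$ along every minimizing sequence, whether or not the infimum is attained.
\end{theorem}

\subsection{Type-2 Wasserstein DRE}

Here $B=\sqrt{\varepsilon_0\rho}\,MR$. Let $m(\beta)=c(\beta)/\sqrt\rho$, that is,
\[
m(\beta)=\sqrt{\varepsilon_0}\,\beta\quad\text{for }\beta>B,\qquad
m(\beta)=\frac{\varepsilon_0\sqrt\rho MR}{2}+\frac{\beta^2}{2\sqrt\rho MR}\quad\text{for }\beta\le B,
\]
and define
\[
\mathcal O(\alpha,\tau_1,\tau_2,\beta):=\mathcal M(\alpha,\tau_1,\beta)-\frac{\beta^2}{2M}+m(\beta)\Big(\frac{\tau_2}{2}+\frac{\rho(\sigma^2+\alpha^2)}{2\tau_2}\Big)-\alpha\sqrt\rho\sqrt{\frac{\rho\sigma^2m(\beta)^2}{\tau_2^2}+\beta^2}.
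\]
The two objectives of \cite{ASD} are $\mathcal O_1:=\mathcal O$ for $\beta>B$, and $\mathcal O_2:=\inf_{\tau_2>0}\mathcal O$ for $0\le\beta\le B$. Set
\[
D_1(\alpha):=\inf_{\tau_1,\tau_2>0}\ \sup_{\beta>B}\mathcal O_1,\qquad
D_2(\alpha):=\inf_{\tau_1>0}\ \sup_{0\le\beta\le B}\mathcal O_2,\qquad
\mathcal V_i:=\inf_{0\le\alpha\le\sigma}D_i(\alpha).
\]

\begin{theorem}[Performance of $\est$ for $p=2$; {\cite[Theorem~4.5]{ASD}}]
\label{thm:two}
Let Assumptions~\ref{ass:model} and~\ref{ass:loss} hold with $p=2$ and $R\ge2\sigma$. The problems defining $\mathcal V_1$ and $\mathcal V_2$ are convex-concave. Suppose that $\mathcal V_1$ and $\mathcal V_2$ are attained at $\alpha_{\star,1}<\sigma$ and $\alpha_{\star,2}<\sigma$. Then there is an index $j$ with $\mathcal V_j=\max\{\mathcal V_1,\mathcal V_2\}$ such that $\alpha_{\star,j}$ is the only minimizer of $D_j$ on $[0,\sigma]$ and
\[
\frac{\|\est-\theta_0\|^2}{d}\toP\alpha_{\star,j}^2.
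\]
Thus the limit is $\alpha_{\star,1}^2$ if $\mathcal V_1>\mathcal V_2$, and $\alpha_{\star,2}^2$ if $\mathcal V_2>\mathcal V_1$. If $\mathcal V_1=\mathcal V_2$, the limit is at most $\max\{\alpha_{\star,1}^2,\alpha_{\star,2}^2\}$, and $\alpha_{\star,j}$ solves both problems.
\end{theorem}

\begin{remark}[Comparison with the original statement]
\label{rem:misprint}
The formula for $\mathcal O_1$ printed in \cite{ASD} has $\varepsilon_0\beta\tau_2/2$ where ours has $\sqrt{\varepsilon_0}\,\beta\tau_2/2$. This is a misprint: the term is deterministic, has the square root in Step~3.1 of the proof there, and loses it when the limit is recorded in Step~3.3. The original statement also assumes $\E f(\alpha G+Z)<\infty$. We do not, so the squared loss, for which $f=+\infty$ away from $0$, needs no separate treatment.
\end{remark}

\begin{remark}[The bound on the radius]
If $\mathcal V_1>\mathcal V_2$, then Theorem~\ref{thm:two} holds without \eqref{eq:radius}. Indeed, the proof of Lemma~\ref{lem:po} gives $\underline P\le J_{\bar\varepsilon}\le P$ on $\Theta_R$ in any case, where $\underline P$ has $\kappa\beta$ in place of $c(\beta)$. The lower bound in the proof of Proposition~\ref{prop:limit} needs no concavity, and its limit involves $c$ only through $c(\beta_\star)$. When $\mathcal V_1>\mathcal V_2$ we have $\beta_\star>B$, so $c(\beta_\star)=\kappa\beta_\star$ and that bound applies to $\underline P$ as well.
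\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Both error formulas for Wasserstein DRE follow from one saddle point, which is checked once against Gordon's auxiliary problem and once against the scalar problems. The two type-2 problems correspond to whether $\|U\|_2$ exceeds $B$, and they need no separate analysis. We leave two directions open.
\begin{itemize}
\item[1.] \emph{Large radii.} When \eqref{eq:radius} fails, $P$ may exceed the worst-case loss. A formula valid for all radii would need a different upper bound.
\item[2.] \emph{Distributional regularization.} We have not treated the estimator of \cite[Section~4.3]{ASD}, in which a penalty replaces the transport constraint. The penalty on $\|v\|$ then vanishes at $U=0$, so the proof that $\gamma>0$ would have to change.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:dre}}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
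(i) For $p=1$ we have $k_{r,t}'=t$. For $p=2$ we have $k'_{r,t}(\beta)=t+\big(\beta-\frac rR\min\{\beta,B\}\big)/M$. Both derivatives are nonnegative and nondecreasing. The rest follows from the second expression for $\Psi$ and Jensen's inequality.

(ii) For $p=1$, the hypothesis gives $\E L^*(U)\le\Lip(\|\xi\|_1+|t|)$. For $p=2$, it gives $\E L^*(U)\le C\|U\|_2$ with $C=\|\xi\|_2+\kappa R+|t|$. Since $\|U\|_2^2\le2M\E L^*(U)$, we get $\E L^*(U)\le2MC^2$.

(iii) The Fenchel--Young and Cauchy--Schwarz inequalities give $\E[U\xi-f^*(U)]\le\E f(S)+\|U\|_2\|\xi-S\|_2$. Now use $\|U\|_2\in I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:po}]
Write $\xi=\xi(\theta)$ and $\theta=r\sqrt d\,\omega$, with $r\ge0$ and $\omega$ a unit vector. An optimal coupling exists for every nonnegative lower semicontinuous cost \cite[Theorem~4.1]{Villani}. Hence the distributions feasible at radius $\bar\varepsilon$ are the laws of $(x_i+\Delta,y_i)$, where $i$ is uniform on $\{1,\dots,n\}$ and $\Delta$ is a random vector with $\E\|\Delta\|^p\le\bar\varepsilon$. The perturbed residual is $\xi_i-\theta^\top\Delta$, and $\|\theta^\top\Delta\|_p\le\kappa r$.

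\paragraph{Step 1: We prove (i) for $p=2$.} Given $\Delta$, let $U=L'(\xi_i-\theta^\top\Delta)$ and $u_i=\E[U\mid i]$. The equality case of Fenchel--Young, then Cauchy--Schwarz with $\kappa\beta\le c(\beta)$, and then Lemma~\ref{lem:psi}(i) give
\[
\E L(\xi_i-\theta^\top\Delta)=\E[U\xi_i-L^*(U)]-\E[U\theta^\top\Delta]\le\Psi(U;\xi_i,r,0)\le\Psi(u;\xi,r,0).
\]
Thus $J_{\bar\varepsilon}\le P$. Conversely, given $u$, take $\Delta=-\sqrt{\bar\varepsilon}\,(u_i/\|u\|_2)\,\omega$, or $\Delta=0$ if $u=0$. Fenchel--Young gives
\[
J_{\bar\varepsilon}(\theta)\ge\underline P(\theta):=\sup_u\big\{\E_n[u\xi-L^*(u)]+\kappa r\|u\|_2\big\}.
\]
The vector $L'(\xi)$ maximizes $\E_n[u\xi-L^*(u)]$, and \eqref{eq:radius} says that $\|L'(\xi)\|_2\ge B$. Since $c$ is nondecreasing, the supremum defining $P$ may be restricted to $\|u\|_2\ge B$. There $c(\|u\|_2)=\kappa\|u\|_2$, so $P\le\underline P$.

\paragraph{Step 2: We prove (i) for $p=1$ and all $\theta\in\R^d$.} Here $P(\theta)=\E_nL(\xi)+\kappa r\Lip$, and $J_{\bar\varepsilon}\le P$ by the Lipschitz property. Conversely, move a mass $\delta\le1/n$ from the first sample by $\pm\bar\varepsilon\omega/\delta$. The expected loss changes by $\delta[L(\xi_1\mp\kappa r/\delta)-L(\xi_1)]$. By convexity, for one of the two signs this tends to $\kappa r\Lip$ as $\delta\to0$.

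\paragraph{Step 3: We prove (ii).} If $0<\varepsilon'\le\varepsilon''$, then $(\varepsilon'/\varepsilon'')J_{\varepsilon''}\le J_{\varepsilon'}\le J_{\varepsilon''}$. For the first inequality, apply a perturbation feasible at radius $\varepsilon''$ only with probability $\varepsilon'/\varepsilon''$, and use $L\ge0$. Since $\bar\varepsilon/\varepsilon\to1$, it follows that $J_{\bar\varepsilon}(\est)\le(1+o(1))\inf_\Theta J_{\bar\varepsilon}$. This settles $p=2$. For $p=1$, comparison with $\theta=0$ also gives
\[
\kappa\|\est\|/\sqrt d\le(1+o(1))\,\E_n|y|\le\sigma+\E|Z|+o_P(1),
\]
so $\est\in\Theta_R$ w.p.a.\ $1$.
\end{proof}

\section{Proofs for Section~\ref{sec:error}}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
In both cases $0\in\mathcal D\subseteq\mathcal D_R$.

\paragraph{Step 1: We find a saddle point.} Choose $K$ in Lemma~\ref{lem:psi}(ii) uniformly over $v\in\mathcal D$. Let $\mathcal U$ be the set of functions $U$ of $(G,Z)$ with $\E L^*(U)\le K$ and $\E[UG]\ge0$. In the norm $\|\cdot\|_2$ this convex set is bounded, and it is closed by Fatou's lemma. It is therefore weakly compact. On $\mathcal U$, the concave function $\cE(v,\cdot)$ is upper semicontinuous in norm, by Fatou's lemma and, for $p=1$, dominated convergence of $\E[UZ]$. Hence it is weakly upper semicontinuous. By \eqref{eq:E}, $\cE(\cdot,U)$ is continuous and convex for $U\in\mathcal U$.

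Fact~\ref{fact:sion} gives a saddle point $(v_\star,U)$. We use the notation of Definition~\ref{def:cert}, and write $\xi=\alpha_\star G+Z$ and $k=k_{\|v_\star\|,\sqrt\rho\,b_\star}$. Replacing $U'(G,Z)$ by $U'(-G,Z)$ flips the sign of $\E[U'G]$ and changes nothing else in \eqref{eq:E}. Together with the choice of $K$, this shows that $U$ maximizes $\cE(v_\star,\cdot)$ over \emph{all} admissible functions of $(G,Z)$.

\paragraph{Step 2: We show that $\gamma>0$.} First, $V>0$. Indeed, $V\ge\cE(v_\star,0)=c(0)\|v_\star\|$, and if $v_\star=0$, then $V=\E L(\sigma G+Z)>0$.

Suppose that $\gamma=0$. Then $\cE(v_0,U)>\cE(0,U)$ by \eqref{eq:E}, so $\alpha_\star>0$. The variable $\bar U=\E[U\mid Z]$ satisfies $\E[\bar U\xi]=\E[UZ]=\E[U\xi]$, so it is also a maximizer by Lemma~\ref{lem:psi}(i). Setting $\bar U$ to zero on the event $\{\bar U\xi<0\}$ increases neither $\E f^*(\bar U)$ nor $\|\bar U\|_2$. It strictly increases $\E[\bar U\xi]$ unless that event is null, so the event is null. Given $Z$, however, $\xi$ takes both signs with positive probability. Hence $\bar U=0$, and $V\le\cE(0,U)=-\E L^*(U)\le0$, a contradiction. Thus $\beta_\star\ge\gamma>0$.

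\paragraph{Step 3: We prove (C1).} If $\cE(\cdot,U)$ had two minimizers in $\mathcal D$, it would be constant on the segment between them. Both $\|v-v_0\|$ and $\|v\|$ have positive coefficients in \eqref{eq:E}, so both would be affine on this segment. Its line would then pass through $v_0$ and $0$, and so be the axis $b=0$. At an interior point of the segment other than $0$ and $v_0$, the derivative of \eqref{eq:E} in $b$ is $-\sqrt\rho\,\beta_\star<0$. This contradicts minimality and proves (C1). If $v_\star$ is not on the semicircle, it is a strict local minimizer on $\mathbb H$ of a convex function, so (C1) holds on $\mathbb H$.

\paragraph{Step 4: We construct $S$ and prove (C2).} Let $\tau_\star=k'(\beta_\star)\ge0$ and $S=\xi-\tau_\star U/\beta_\star$. Then $\|\xi-S\|_2=\tau_\star$, and $\tau_\star=\sqrt\rho\,b_\star$ if $p=1$. The map $U'\mapsto k(\|U'\|_2)$ is differentiable at $U$, with gradient $\tau_\star U/\beta_\star$. Compare $U$ with $U+\delta(U'-U)$, use the convexity of $f^*$, and let $\delta\downarrow0$. This gives
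\[
\E[U'S-f^*(U')]\le\E[US-f^*(U)]\qquad\text{for all admissible }U'.
\]
Let $u_1=0,u_2,\dots$ be dense in the domain of $f^*$, and let $U'$ maximize $uS-f^*(u)$ over $\{u_1,\dots,u_N\}$. As $N\to\infty$, the left side increases to $\E f(S)$. Together with Fenchel--Young, this shows that $\E[US-f^*(U)]=\E f(S)$. Therefore
\[
V=\E f(S)+\tau_\star\beta_\star-k(\beta_\star)=\E f(S)+\sup_{\beta\in I}\{\tau_\star\beta-k(\beta)\},
\]
since $k$ is convex with slope $\tau_\star$ at $\beta_\star\in I$. This is (C2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Write $w=(\theta-\theta_0)/\sqrt d$ and $v=v(\theta)=(a,b)$, so that $\|v\|=\|\theta\|/\sqrt d$.

\paragraph{Step 1: We apply the CGMT.} We have $\xi(\theta)=Aw+z$, where the matrix $A$ with rows $-\sqrt d\,x_i^\top$ is standard Gaussian. Thus $P(\theta)=\sup_u\{u^\top Aw/n+\Psi(u;z,\|v\|,0)\}$, and the corresponding (AO) objective is
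\[
Q(\theta):=\sup_u\Psi\big(u;\ \|w\|g+z,\ \|v\|,\ h^\top w/\sqrt n\big).
\]
For every compact $\mathcal S\subseteq\Theta_R$ determined by $\theta_0$ and every $\nu\in\R$,
\begin{equation}
\label{eq:compare}
\Pr\big(\inf_{\mathcal S}P<\nu\big)\le2\Pr\big(\inf_{\mathcal S}Q\le\nu\big),\qquad
\Pr\big(\inf_{\Theta_R}P>\nu\big)\le2\Pr\big(\inf_{\Theta_R}Q\ge\nu\big).
\end{equation}
To see this, condition on $(\theta_0,z)$ and apply Fact~\ref{fact:cgmt} with $\psi=n\Psi(u;z,\|v\|,0)$ and the compact convex set $\mathcal S_u=\{u:\E_nL^*(u)\le K\}$. The function $\psi$ is convex-concave by Lemma~\ref{lem:psi}(i) and $c>0$. It is continuous because a closed convex function on $\R$ is continuous relative to its domain \cite[Theorem~10.2]{Rock}. By Lemma~\ref{lem:psi}(ii), for each realization the restriction to $\mathcal S_u$ changes neither $P$ nor $Q$ on $\Theta_R$ once $K$ is large. Letting $K\to\infty$ with $n$ fixed gives \eqref{eq:compare}.

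\paragraph{Step 2: We bound $Q$ from below using $U$.} We have $\|\theta_0\|/\sqrt d\toP\sigma$, $h^\top e/\sqrt n\toP0$ and $\|h_\perp\|/\sqrt n\toP\sqrt\rho$. Hence, uniformly over $\theta\in\Theta_R$,
\begin{equation}
\label{eq:geometry}
\|w\|=\alpha(v)+o_P(1),\qquad h^\top w/\sqrt n\le\sqrt\rho\,b+o_P(1),
\end{equation}
with equality in the second relation when $\theta_\perp$ is a nonnegative multiple of $h_\perp$. Use the same test vector $u_i=U(g_i,z_i)$ for every $\theta$:
\[
Q(\theta)\ge\E_n[uz-L^*(u)]+\E_n[ug]\,\|w\|+c(\|u\|_2)\|v\|-\|u\|_2\,h^\top w/\sqrt n.
\]
The averages $\E_n[uz-L^*(u)]$, $\E_n[ug]$ and $\E_n[u^2]$ do not depend on $\theta$, and they converge by the law of large numbers. By \eqref{eq:E} and \eqref{eq:geometry}, $Q(\theta)\ge\cE(v(\theta),U)-o_P(1)$ uniformly over $\Theta_R$.

\paragraph{Step 3: We bound $Q$ from above using $S$.} Take $\theta=\sqrt d\,(a_\star e+b_\star h_\perp/\|h_\perp\|)\in\Theta_R$ and $s_i=S(g_i,z_i)$. By Lemma~\ref{lem:psi}(iii),
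\[
Q(\theta)\le\E_nf(s)+H\Big(\big\|\,\|w\|g+z-s\big\|_2-h^\top w/\sqrt n,\ \|v_\star\|\Big).
\]
Apply the law of large numbers to $\E_nf(s)$ and $\E_n[(\alpha_\star g+z-s)^2]$. By the equality case of \eqref{eq:geometry} and by (C2), the right side tends to $V$ in probability.

\paragraph{Step 4: We conclude.} Fix $\eta>0$ and let $\mathcal S=\{\theta\in\Theta_R:\|v(\theta)-v_\star\|\ge\eta\}$. By (C1) and compactness, there is $\delta>0$ such that $\cE(v,U)\ge V+3\delta$ whenever $v\in\mathcal D_R$ and $\|v-v_\star\|\ge\eta$. Steps 1--3 show that, w.p.a.\ $1$,
\[
\inf_{\mathcal S}P\ge V+2\delta\qquad\text{and}\qquad\inf_{\Theta_R}P\le V+\delta.
\]
Lemma~\ref{lem:po} then gives $\est\in\Theta_R\setminus\mathcal S$ w.p.a.\ $1$. The statement about the error follows from \eqref{eq:geometry}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moreau}]
With $\xi=\alpha G+Z$, we have
\[
\mathcal M=\frac{\beta\tau_1}{2}+\E\min_s\Big\{f(s)+\frac{\beta(\xi-s)^2}{2\tau_1}\Big\}.
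\]
The expression in braces is jointly convex in $(\alpha,\tau_1,s)$ and affine in $\beta$, which gives the first claim. Taking $s=S$ gives \eqref{eq:Mup}. Inequality \eqref{eq:Mlow} is trivial for $\beta=0$. For $\beta>0$, it follows by adding
\[
f(s)\ge Us-f^*(U)\qquad\text{and}\qquad\frac{\beta(\xi-s)^2}{2\tau_1}\ge U(\xi-s)-\frac{\tau_1U^2}{2\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Here $c=\sqrt\rho\,\lambda$ is constant. Take the certificate on $\mathcal D_R$ from Lemma~\ref{lem:cert}. Condition (C2) reads $V=\E L(S)+c\|v_\star\|$, while $V\le\cE(0,U)\le\E L(\sigma G+Z)<cR$. Thus $\|v_\star\|<R$, and the certificate is valid on $\mathbb H$. By Proposition~\ref{prop:limit}, it remains to show that $\alpha_\star=\alpha(v_\star)$ solves \eqref{eq:one}.

At $\alpha=0$ the supremum in \eqref{eq:one} is infinite, so let $\alpha>0$. The formula for the Moreau envelope of a norm gives
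\[
\mathcal G(s,\mu)+\frac{\sigma}{\sqrt\rho}=\min_{v\in\mathbb H}\Big\{\frac{\|v\|}{\sqrt\rho}+\frac{\|v-(\sigma,s)\|^2}{2\mu}\Big\}\qquad(s\ge0,\ \mu>0).
\]
Multiply the objective in \eqref{eq:one} by $\rho$, add $c\sigma$, and rename $(\sqrt\rho\,\tau_1,\sqrt\rho\,\beta,\rho\tau_2)$ as $(\tau_1,\beta,\tau_2)$. After expanding the square, the objective becomes
\begin{equation}
\label{eq:oneplanar}
\mathcal M(\alpha,\tau_1,\beta)+\min_{v\in\mathbb H}\Big\{c\|v\|-\sqrt\rho\,\beta b+\frac{\tau_2}{2\alpha}\big(\alpha(v)^2-\alpha^2\big)\Big\}.
\end{equation}
This is convex-concave, because the expression in braces is jointly convex in $(v,\alpha)$ and affine in $(\beta,\tau_2)$.

For an upper bound, take $\delta>0$, $v=v_\star+(0,\delta)$, $\alpha=\alpha(v)$ and $\tau_1=\sqrt\rho\,(b_\star+\delta)$. Apply \eqref{eq:Mup} to $S'=S+(\alpha-\alpha_\star)G$. For all $\beta$ and $\tau_2$, it shows that \eqref{eq:oneplanar} is at most $\E L(S')+c\|v\|\le V+(\Lip+c)\delta$.

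For a lower bound, take $\beta=\beta_\star$ and $\tau_2=\gamma$. By \eqref{eq:Mlow}, for all $\alpha$ and $\tau_1$ the value of \eqref{eq:oneplanar} is at least
\[
\min_{v\in\mathbb H}\Big\{\cE(v,U)+\frac{\gamma}{2\alpha}\big(\alpha(v)-\alpha\big)^2\Big\}\ge V.
\]
So the optimal value is $V$. Along a minimizing sequence, the minimizers $v$ in the last display satisfy $\cE(v,U)\to V$ and $(\alpha(v)-\alpha)^2/\alpha\to0$. By (C1) and convexity, $v\to v_\star$, and hence $\alpha\to\alpha_\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $0\le\alpha\le\sigma$, let $\mathcal C_\alpha=\{v\in\mathbb H:\alpha(v)=\alpha\}\subset\mathcal D'\subseteq\mathcal D_R$.

\paragraph{Step 1: We rewrite the objective in the plane.} On $\mathcal C_\alpha$ we have $\|v\|^2=\sigma^2+\alpha^2+2\sigma(a-\sigma)$. Minimizing a linear function over this semicircle shows that
\begin{equation}
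\label{eq:twoplanar}
\mathcal O=\mathcal M(\alpha,\tau_1,\beta)-\frac{\beta^2}{2M}+\min_{v\in\mathcal C_\alpha}\big\{c(\beta)N(v,\tau_2)-\sqrt\rho\,\beta b\big\},\qquad
N(v,\tau_2):=\frac{\tau_2}{2\sqrt\rho}+\frac{\sqrt\rho\,\|v\|^2}{2\tau_2}.
\end{equation}
The function $N$ is jointly convex, and $\inf_{\tau_2>0}N(v,\tau_2)=\|v\|$.

Since $\alpha\le\sigma$, sliding a point with $\alpha(v)\le\alpha$ to the left until it meets $\mathcal C_\alpha$ does not increase $\|v\|$. The minimum in \eqref{eq:twoplanar} may thus be taken under the jointly convex constraint $\alpha(v)\le\alpha$. Hence $\mathcal O$ is convex in $(\alpha,\tau_1,\tau_2)$, and $\mathcal O_2$ is convex in $(\alpha,\tau_1)$. The function $\mathcal O_1$ is concave in $\beta$ because $c$ is linear for $\beta>B$. The function $\mathcal O_2=\mathcal M-\max_{v\in\mathcal C_\alpha}k_{\|v\|,\sqrt\rho\,b}(\beta)$ is concave in $\beta$ by Lemma~\ref{lem:psi}(i).

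\paragraph{Step 2: We solve the scalar problems with a certificate.} Take a certificate on $\mathcal D'$. Let $j=1$ if $\beta_\star>B$, and $j=2$ otherwise. Set $\beta=\beta_\star$ in \eqref{eq:twoplanar}, and use \eqref{eq:Mlow} and $N\ge\|v\|$. This gives
\begin{equation}
\label{eq:Dlow}
D_j(\alpha)\ge\min_{v\in\mathcal C_\alpha}\cE(v,U)\ge V,
\end{equation}
and by (C1) the last inequality is strict unless $\alpha=\alpha_\star$.

Next take $\delta>0$, $\alpha=\alpha_\star$, $v=v_\star$, $\tau_1=\tau_\star+\delta$ and $\tau_2=\sqrt\rho\,(\|v_\star\|+\delta)$. Then $N\le\|v_\star\|+\delta$, and \eqref{eq:Mup} gives, for every $\beta\ge0$,
\[
\mathcal O(\alpha_\star,\tau_1,\tau_2,\beta)\le\E f(S)+H\big(\tau_\star+\delta-\sqrt\rho\,b_\star,\ \|v_\star\|+\delta\big).
\]
Letting $\delta\downarrow0$ and using (C2), we obtain $D_1(\alpha_\star)\le V$ and $D_2(\alpha_\star)\le V$. With \eqref{eq:Dlow}, this shows that $\mathcal V_j=V=\max\{\mathcal V_1,\mathcal V_2\}$ and that $\alpha_\star$ is the only minimizer of $D_j$. If $\mathcal V_1=\mathcal V_2$, it minimizes both $D_1$ and $D_2$.

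\paragraph{Step 3: We conclude.} By Step 2 and the hypothesis, $\alpha_\star=\alpha_{\star,j}<\sigma$. Thus $v_\star$ is not on the semicircle bounding $\mathcal D'$. By Lemma~\ref{lem:cert}, the certificate is valid on $\mathbb H$, and in particular on $\mathcal D_R$. Proposition~\ref{prop:limit} gives $\|\est-\theta_0\|^2/d\toP\alpha_{\star,j}^2$.
\end{proof}

\end{document}
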